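\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Empirical confidence intervals for U-statistics\\ from a single Chernoff bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error of a U-statistic can be bounded in terms of a sample estimate of
the variance of its kernel. Nguyen (2019) proved two one-sided confidence
intervals (CIs) of this kind, by separate arguments that rest on the
Hoeffding and Bernstein inequalities for U-statistics. We deduce both CIs
from one tighter CI, which we prove from first principles by applying a
Chernoff bound twice. The proof needs neither Hoeffding's lemma nor the
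inversion of a tail bound, and it solves no quadratic inequality. For the mean
of identically distributed observations, it also lowers the constant $7/3$ in
the empirical Bernstein bound of Maurer and Pontil to $\sqrt2+1/3$.
\end{abstract}

\section{Introduction}

Consider independent and identically distributed (IID) observations
$\bm X_1,\dots,\bm X_n$ with values in $\mathbb X\subseteq\mathbb R^d$. By a
kernel of order $r\le n$ we mean a bounded measurable function
$g:\mathbb X^r\to\mathbb R$. We write $\E g=\E g(\bm X_1,\dots,\bm X_r)$ and
\[
U_n(g)=\frac{(n-r)!}{n!}\sum g(\bm X_{i_1},\dots,\bm X_{i_r}),
\]
where the sum is over all ordered $r$-tuples of distinct indices. We do not
require $g$ to be symmetric. Grouping the tuples by their underlying sets shows
that $U_n(g)$ is the usual U-statistic of the symmetrization of $g$.

Fix a symmetric kernel $h\in[0,1]$ of order $m$, where $2m\le n$, and put
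\[
U_n=U_n(h),\quad \theta=\E h,\quad \sigma^2=\E(h-\theta)^2,\quad
k=\lfloor n/m\rfloor,\quad l=\lfloor n/(2m)\rfloor .
\]
The classical bounds on the error of $U_n$ go back to \citet{Hoeffding63}.
They state that, for $\epsilon>0$,
\begin{align}
\Pr(U_n-\theta\ge\epsilon)&\le\exp(-2k\epsilon^2)\quad\text{and}
\label{eq:hoeffding}\\
\Pr(U_n-\theta\ge\epsilon)&\le
\exp\left(-\frac{k\epsilon^2}{2\sigma^2+2\epsilon/3}\right).
\label{eq:bernstein}
\end{align}
Full derivations are collected in \citet{Pitcan17}.

The Bernstein-type bound \eqref{eq:bernstein} is the better one when
$\sigma^2$ is small, but it gives a computable confidence interval (CI) only
after $\sigma^2$ has been estimated. For sample means, such empirical CIs are
due to \citet{Audibert09} and \citet{MP09}. For U-statistics, they are due to
\citet{Peel10}, who used the kernel
\[
\eta(\bm x_1,\dots,\bm x_{2m})
=\tfrac12\left[h(\bm x_1,\dots,\bm x_m)-h(\bm x_{m+1},\dots,\bm x_{2m})\right]^2 .
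\]
This kernel takes values in $[0,1/2]$, and $\E\eta=\sigma^2$ by independence.
We estimate $\sigma^2$ by $W_n=U_n(\eta)$.

\citet{Nguyen19} refined this work. For $\delta\in(0,1)$ and
$L=\log(2/\delta)$, the main result of that article (its Theorem 1) is that each of
\begin{align}
U_n-\theta&\le\sqrt{\frac{2W_nL}{k}}
+\sqrt{\frac1k\sqrt{\frac1{2l}}\,L^{3/2}}+\frac{4L}{3k}\quad\text{and}
\label{eq:A}\\
U_n-\theta&\le\sqrt{\frac{2W_nL}{k}}
+\left(\frac{\sqrt2}{2}+\frac{\sqrt{42}}{6}\right)\sqrt{\frac{2}{kl}}\,L
+\frac{4L}{3k}
\label{eq:B}
\end{align}
holds with probability at least $1-\delta$, and that the same is true of
$\theta-U_n$. The result is stated there for two estimators: the U-statistic
of $\eta$, when $\eta$ is symmetric, and the U-statistic $\tilde W_n$ of its
symmetrization, in general. Both equal our $W_n$, so the formulation above
covers every case of the theorem.

Here we give a simpler proof of this theorem. The main step is a
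bound on $\sigma$ that comes directly from $e^u\ge1+u$. It is easier to prove than the two
variance bounds behind \eqref{eq:A} and \eqref{eq:B}, and it is tight enough to
replace both of them. We assume no concentration inequality, not even
\eqref{eq:hoeffding} or \eqref{eq:bernstein}.

Section 2 contains the whole proof. Section 3 specializes the outcome to
the sample mean. In Section 4, we compare the argument with earlier ones and
record the sources of its ingredients.

\section{Main results}

\subsection{Technical preliminaries}

Our only lemma is Chernoff's bound, combined with the averaging device of
\citet[Sec.~5]{Hoeffding63}. We state it for a given confidence level, so that it
never has to be inverted.

\begin{lem}[Chernoff bound]\label{lem}
Let $g$ be a kernel of order $r$, let $q=\lfloor n/r\rfloor$, and let $L>0$.
With probability at least $1-e^{-L}$,
\[
U_n(g)\le c(x):=x\,\E\bigl(e^{g/x}-1\bigr)+\frac{xL}{q}
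\qquad\text{for all }x>0 .
\]
\end{lem}

\begin{proof}
For a permutation $\pi$ of $\{1,\dots,n\}$, let
\[
T_\pi=\sum_{j=0}^{q-1}g\bigl(\bm X_{\pi(jr+1)},\dots,\bm X_{\pi(jr+r)}\bigr).
\]
The $q$ summands are IID, and each of them averages to $U_n(g)$ over all
$\pi$. Jensen's inequality and $z\le e^{z-1}$ therefore give
\begin{equation}\label{eq:mgf}
\E e^{qU_n(g)/x}\le\frac1{n!}\sum_\pi\E e^{T_\pi/x}
=\bigl(\E e^{g/x}\bigr)^q\le e^{qc(x)/x-L}.
\end{equation}
By Markov's inequality, $\Pr(U_n(g)>c(x))\le e^{-L}$ for each $x>0$. The numbers
$c(x)$ are not random. Along a sequence on which they decrease to their
infimum, these events increase to $\{U_n(g)>\inf_x c(x)\}$, so this event
also has probability at most $e^{-L}$.
\end{proof}

In both uses of the lemma, we eliminate $x$ by the identity
\begin{equation}\label{eq:amgm}
\inf_{x>0}\left(\frac ax+bx\right)=2\sqrt{ab}\qquad(a,b\ge0).
\end{equation}
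Given $L>0$, we abbreviate
\[
t=\frac Lk\quad\text{and}\quad s=\frac{L}{2l}.
\]
Since $l=\lfloor k/2\rfloor\ge1$, we have $2l\le k\le4l$, and hence
$t\le s\le2t$.

\subsection{Concentration of the variance}

For $u\ge0$, the inequality $e^u\ge1+u$ reads $1-e^{-u}\ge u/(1+u)$. Since
$0\le2\eta\le1$, it follows that
\[
x\bigl(1-e^{-2\eta/x}\bigr)\ge\frac{2\eta}{1+2\eta/x}\ge\frac{2\eta}{1+1/x}.
\]
Apply Lemma \ref{lem} to $g=-2\eta$, for which $q=l$. With probability at least
$1-e^{-L}$, we have $-2W_n\le-2\sigma^2/(1+1/x)+2sx$ for all $x>0$. That is,
\[
\sigma^2\le\inf_{x>0}\,(W_n+sx)\left(1+\frac1x\right)
=W_n+s+2\sqrt{W_ns}=\bigl(\sqrt{W_n}+\sqrt s\bigr)^2,
\]
by \eqref{eq:amgm}. This proves the following CI for $\sigma$.

\begin{prop}\label{prop}
For every $L>0$, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:sd}
\sigma\le\sqrt{W_n}+\sqrt s .
\end{equation}
\end{prop}

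\subsection{Empirical confidence intervals}

Next take $g=h-\theta$, for which $q=k$. Here $\E g=0$ and $|g|\le1$, so
$\E g^j\le\sigma^2$ for $j\ge2$. As $j!\ge2\cdot3^{j-2}$, we find for $x>1/3$
that
\[
x\,\E\bigl(e^{g/x}-1\bigr)=\sum_{j\ge2}\frac{\E g^j}{j!\,x^{j-1}}
\le\frac{\sigma^2}{2x}\sum_{i\ge0}(3x)^{-i}=\frac{\sigma^2}{2(x-1/3)} .
\]
Put $x=y+1/3$ in Lemma \ref{lem}. By \eqref{eq:amgm}, with probability at
least $1-e^{-L}$,
\begin{equation}\label{eq:mean}
U_n-\theta\le\inf_{y>0}\left(\frac{\sigma^2}{2y}+ty\right)+\frac t3
=\sigma\sqrt{2t}+\frac t3 .
\end{equation}
Now let $L=\log(2/\delta)$. Then \eqref{eq:sd} and \eqref{eq:mean} hold
together with probability at least $1-\delta$, in which case
\begin{equation}\label{eq:new}
U_n-\theta\le\sqrt{2W_nt}+\sqrt{2st}+\frac t3
=\sqrt{\frac{2W_nL}{k}}+\frac{L}{\sqrt{kl}}+\frac{L}{3k}.
\end{equation}

Inequality \eqref{eq:new} implies \eqref{eq:B}, term by term. If $t\le1$, it
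also implies \eqref{eq:A}, because $t\le s\le2t$ gives
\[
\sqrt{2st}+\frac t3\le t+\frac{4t}3\le t^{3/4}+\frac{4t}3
\le\sqrt{t\sqrt s}+\frac{4t}3,
\]
and the final expression is the sum of the last two terms of \eqref{eq:A}. If $t>1$, then
\eqref{eq:A} always holds, since $U_n-\theta\le1$. Lastly, replacing $h$ by
$1-h$ changes the sign of $U_n-\theta$ and leaves $W_n$ unchanged. We have thus
proved the following result, which contains Theorem 1 of \citet{Nguyen19}.

\begin{thm}\label{thm}
Let $\bm X_1,\dots,\bm X_n$ be IID, let $h\in[0,1]$ be a symmetric kernel of
order $m\le n/2$, and let $L=\log(2/\delta)$, where $\delta\in(0,1)$. Whether
or not $\eta$ is symmetric, there is an event of probability at least
$1-\delta$ on which \eqref{eq:A}, \eqref{eq:B}, and \eqref{eq:new} all hold.
The same statement is true with $\theta-U_n$ in place of $U_n-\theta$.
\end{thm}

\section{Empirical confidence intervals for the mean}

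Take $m=1$ and $h(x)=x$, with IID observations $X_1,\dots,X_n\in[0,1]$ and
$n\ge2$. Then $U_n$ is the sample mean $\bar X_n$, and $W_n$ is the unbiased
sample variance $S_n^2$. Since $k=n$ and $2l\ge n-1$, Proposition \ref{prop} and
Theorem \ref{thm} show that each of
\begin{align}
\sigma&\le S_n+\sqrt{\frac{1}{n-1}\log\frac1\delta}\quad\text{and}
\label{eq:sd1}\\
\bar X_n-\E X_1&\le\sqrt{\frac{2S_n^2}{n}\log\frac2\delta}
+\frac{\sqrt2+1/3}{n-1}\log\frac2\delta
\label{eq:mean1}
\end{align}
holds with probability at least $1-\delta$. So does \eqref{eq:mean1} with the
sign of its left-hand side reversed.

The corresponding bounds of \citet[Thms.~10 and 4]{MP09} have $2/(n-1)$ in
place of $1/(n-1)$ in \eqref{eq:sd1}, and $7/3$ in place of $\sqrt2+1/3$ in
\eqref{eq:mean1}. Their method also covers independent observations with
different distributions, which we do not treat.

\section{Concluding remarks}

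\begin{rem}
The closest earlier proofs are those of \citet{Peel10} and \citet{Nguyen19}.
We keep their kernel $\eta$ and their union bound over a mean event and a
variance event. The simplification lies in the rest of the argument.

To reach \eqref{eq:B}, \citet{Nguyen19} follows \citet{Peel10} in applying
Bernstein's inequality for U-statistics twice. Each application is inverted by
a lemma that solves a quadratic. The resulting variance bound has $\sigma$ on
both sides, and is solved by completing a square. Inequality \eqref{eq:A} does
not follow from \eqref{eq:B}: for even $k$ and $t=0.1$, their middle terms are
about $0.18$ and $0.36$, respectively. It is therefore proved separately, from a
second variance bound that rests on \eqref{eq:hoeffding}, and hence on
Hoeffding's lemma.

In our proof, the two displays that precede Proposition \ref{prop} replace both
variance bounds. The unknown $\sigma^2$ occurs in them only once, so there is
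nothing to solve for. The second probabilistic argument becomes the observation
that $t\le t^{3/4}$ for $t\le1$. Lemma \ref{lem} and the derivation of
\eqref{eq:mean} add nothing to the total work, since the same averaging
and a like bound on the exponential series underlie \eqref{eq:bernstein}, which the
earlier proofs quote. For $m=1$, our argument also avoids the concentration
theorem for self-bounding functions on which \citet{MP09} rely.
\end{rem}

\begin{rem}
The tools that we use are classical. Writing Chernoff's bound as an infimum at
a fixed confidence level is standard, and \eqref{eq:mean} is the known sub-gamma
form of Bernstein's inequality; see \citet[Ch.~2]{BLM13} for both. Proposition
\ref{prop} is the analogue, for the kernel $2\eta$, of the inequality
$\Pr(\sqrt p-\sqrt{B/q}\ge\epsilon)\le e^{-q\epsilon^2}$ of \citet{Okamoto59},
where $B$ is binomial with parameters $q$ and $p$. Our contribution is to
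estimate the variance in this square-root form, and to observe that the whole
theorem then follows from the single inequality \eqref{eq:new}.
\end{rem}

\begin{rem}
For a two-sided CI, take $L=\log(3/\delta)$ and combine \eqref{eq:sd} with
\eqref{eq:mean} for both $h$ and $1-h$. When $2m$ divides $n$, we get, with
probability at least $1-\delta$,
\[
|U_n-\theta|\le\sqrt{\frac{2mW_n}{n}\log\frac3\delta}
+\left(\sqrt2+\frac13\right)\frac mn\log\frac3\delta .
\]
The constant $\sqrt2+1/3<1.75$ replaces a constant of about $4.91$ in
\citet[Remark~4]{Nguyen19}.
\end{rem}

\begin{rem}
No fixed factor $\gamma\in(0,1)$ can be placed before the last term of
\eqref{eq:sd1}. To see this, let $L=\log(1/\delta)$, choose $a\in(\gamma^2L,L)$,
and let the $X_i$ be Bernoulli with mean $a/n$. As $n\to\infty$,
\[
\Pr(S_n=0)\ge(1-a/n)^n\to e^{-a}>\delta
\quad\text{and}\quad (n-1)\sigma^2\to a>\gamma^2L .
\]
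Hence, for large $n$, the event $\sigma>S_n+\gamma\sqrt{L/(n-1)}$ has
probability greater than $\delta$.
\end{rem}

\end{document}
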